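# The largest maxiset for estimating integrated quadratic functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $\int f^2$ in the white noise model. Rivoirard and Tribouley (2008) computed the maxisets of local and global soft thresholding and showed that, in general, neither contains the other. We construct one procedure whose maxiset contains both, for all their target rates at once. For the usual rates it is strictly larger than their vector sum. This maxiset is explicit. It contains the maxiset of every procedure that treats the coefficients of each level symmetrically and has a comparable control of overestimation. A companion result covers procedures with neither property. We also settle the two questions left open by Rivoirard and Tribouley.

**Key words and phrases:** Adaptation, integrated functional, maxiset theory, permutation invariance, thresholding, weak Besov spaces.

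## 1. Introduction.

We consider the estimation of $\theta(f)=\int f^2$ from the observation of
$$dY_\epsilon(t)=f(t)\,dt+\epsilon\,dB(t),\qquad t\in[0,1],\tag{1.1}$$
where $B$ is a Brownian motion and $0<\epsilon\le1$.

The minimax theory of this problem goes back to Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Adaptation was studied by Efromovich and Low (1996) and Laurent and Massart (2000). Cai and Low (2005, 2006) obtained minimax and adaptive rates over the whole Besov scale, and Collier, Comminges and Tsybakov (2017) treated sparsity classes. These rates describe the worst function of a class. The maxiset approach (Kerkyacharian and Picard (2000)) asks instead for all the functions at which a procedure attains a given rate.

Rivoirard and Tribouley (2008), hereafter RT, applied this approach to $\theta(f)$. Their main theorem identifies the maxisets of local and global soft thresholding with two weak Besov spaces. It raises the following questions.

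- Does a single procedure outperform both thresholding rules, whatever the target rate?
- Can such improvements go on indefinitely, or is there a largest maxiset?
- Are the maxisets of hard thresholding larger than those of soft thresholding (RT, Remark 4)?
- Does global thresholding improve on the quadratic procedure at the critical logarithmic rate (RT, Remark 2)?

Theorem 1 answers the first two questions. It exhibits a procedure $\hat\theta^*$ with the largest maxiset among all *symmetric* and *conservative* procedures. This class contains the quadratic and soft rules of RT, and places no restriction on the form of the estimator. Theorem 2 shows that the gain is strict, and that it can be a power of $\epsilon$ against both rules of RT at the same function. It also shows that $\hat\theta^*$ attains each usual rate at functions where the adaptive estimator of Cai and Low (2006) does not. Theorem 3 answers the last two questions in the negative. Theorem 4 deals with procedures outside the class, and Theorem 5 compares risks at a fixed function and noise level.

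Several ingredients are borrowed. Penalized maximization is due to Laurent and Massart (2000). Thresholds that grow with the distance to a cut-off level, and maximization over that level, come from Cai and Low (2005, 2006), whose construction is the closest to ours. Duplicating a Gaussian sample is a standard device (Nemirovski (2000)). The lower bound uses the second moment method (Baraud (2002), Ingster and Suslina (2003)) and the constrained risk idea of Brown and Low (1996). Its new feature is that it holds at each individual function of $\mathbb L_2$.

Optimal maxisets within families of shrinkage rules were studied, for the estimation of $f$ itself, by Autin, Picard and Rivoirard (2004) and Autin, Freyermuth and von Sachs (2011). For maxisets of tests, see Ermakov (2017) and Autin, Clausel, Freyermuth and Marteau (2018).

Sections 2, 3 and 4 present the setting, the spaces and the procedures. Section 5 states the results and Section 6 relates them to minimax theory. Sections 7 and 8 contain the proofs.

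## 2. Model and problem.

In an orthonormal wavelet basis of $\mathbb L_2([0,1])$, model (1.1) becomes
$$y_{jk}=\beta_{jk}+\epsilon z_{jk},\qquad j\ge-1,\quad 0\le k<\max(2^j,1),$$
with independent standard Gaussian $z_{jk}$, and $\theta=\theta(f)=\sum_{j,k}\beta_{jk}^2$. We write $\mathbb P_f$ for the law of $y$, and set
$$B_j=\sum_k\beta_{jk}^2,\qquad \mathcal R_\epsilon(\hat\theta,f)=\big[\mathbb E_f(\hat\theta-\theta(f))^2\big]^{1/2}.$$

**Definition 1.** *The maxiset of $\hat\theta$ for the rate $u^2$ is*
$$MS(\hat\theta,u^2)=\Big\{f\in\mathbb L_2:\ \sup_{0<\epsilon\le1}u(\epsilon)^{-1}\mathcal R_\epsilon(\hat\theta,f)<\infty\Big\}.$$

Throughout, $\gamma\in[1,2)$ is fixed and $v(\epsilon)=\epsilon^{2-\gamma}$. This is the best accuracy we aim at. The choice $\gamma=1$ is the adaptive one, and $\gamma=2-r$ is tuned to the rate $\epsilon^{2r}$. RT also allow $\gamma<1$, which can only reduce their maxisets.

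**Definition 2.** *Let $0\le\delta\le2$. A positive function $u$ on $(0,\infty)$, constant on $[1,\infty)$, is* **$\delta$-regular** *if, for some $M\ge1$,*
$$u(\lambda)\ge v(\lambda)/M\quad\text{and}\quad u(A\lambda)\le MA^{2-\delta}u(\lambda),\qquad 0<\lambda\le1\le A.$$

The rates of RT are the continuous $\gamma$-regular ones. Our main theorem needs only $\delta=0$. The *usual rates* are
$$u(\lambda)=\lambda^r\log^{r'}(e/\lambda)\quad(\lambda\le 1),\qquad 0<r\le2-\gamma,\quad r'\ge0.\tag{2.1}$$
They are $(2-r)$-regular.

A *rearrangement* $\pi$ permutes the coefficients within each level and changes some of their signs. We denote by $\Pi$ a random rearrangement, uniform on each level and independent across levels. Probability and expectation with respect to $\Pi$ are written $\mathbf P$ and $\mathbf E$.

**Definition 3.** *A procedure is* **symmetric** *if $\hat\theta(\pi y)=\hat\theta(y)$ for all $\pi$. It is* **conservative** *if, for every $K>0$,*
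$$\sup_{0<\epsilon\le1}\ \sup_{\|f\|_2\le K}v(\epsilon)^{-2}\,\mathbb E_f(\hat\theta-\theta(f))_+^2<\infty.$$

A conservative procedure may miss part of the energy of $f$, but it overestimates by no more than the order $v(\epsilon)$. Symmetric competitors are a classical benchmark in compound decision theory (Hannan and Robbins (1955)). For one-sided inference on functionals, see Donoho (1988).

## 3. Function spaces.

### 3.1. Definitions.

For $\lambda>0$, let $j_0(\lambda)$ be the smallest integer $j\ge0$ with $2^j\ge\lambda^{-2\gamma}$. Put $w_j=\sqrt{j2^j}$ and
$$\Lambda^Q_\lambda=\sum_{j\ge j_0(\lambda)}B_j,\qquad
\Lambda^L_\lambda=\sum_{j\ge j_0(\lambda)}\sum_k\beta_{jk}^21_{|\beta_{jk}|\le\lambda\sqrt j},\qquad
\Lambda^G_\lambda=\sum_{j\ge j_0(\lambda)}B_j1_{B_j\le\lambda^2w_j}.$$
The spaces $\mathcal B_{2,\gamma,\infty}(u)$, $W^L_\gamma(u)$ and $W^G_\gamma(u)$ of RT consist of the $f\in\mathbb L_2$ for which these quantities, respectively, are $O(u(\lambda))$ on $(0,1]$.

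For an integer $J\ge j_0(\lambda)$, and for any integer $J\geq 0$ in the second formula, set
$$\mathrm{pen}_\lambda(J)=\lambda^2\sqrt{2^J(J-j_0(\lambda)+1)},\qquad
H_\lambda(f,J)=\sum_{j>J}\sum_k\beta_{jk}^21_{|\beta_{jk}|\le\lambda\sqrt{j-J}}.$$

**Definition 4.** *Let*
$$\Psi_\lambda(f)=\min_{J\ge j_0(\lambda)}\{\mathrm{pen}_\lambda(J)+H_\lambda(f,J)\}.$$
*The* **ideal weak Besov space** *$W^*_\gamma(u)$ is the set of $f\in\mathbb L_2$ such that $\sup_{0<\lambda\le1}\Psi_\lambda(f)/u(\lambda)<\infty$.*

The quantity $H_\lambda(f,J)$ is nondecreasing in $\lambda$ and nonincreasing in $J$. For $\lambda\le1\le A$ and $J\ge j_0(\lambda)$, we have
$$\begin{gathered}v(\lambda)\le\mathrm{pen}_\lambda(j_0(\lambda))\le\sqrt2\,v(\lambda),\\
\mathrm{pen}_\lambda(J+1)\le2\,\mathrm{pen}_\lambda(J),\qquad
\mathrm{pen}_\lambda(J)\le A^{-2}\mathrm{pen}_{A\lambda}(J).\end{gathered}\tag{3.1}$$

Let $J_u(\lambda)$ be the smallest $J\ge j_0(\lambda)$ with $\mathrm{pen}_\lambda(J)\ge u(\lambda)$. For a regular rate, (3.1) gives $\mathrm{pen}_\lambda(J_u(\lambda))\asymp u(\lambda)$ on $(0,1]$, and hence
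$$2^{J_u(\lambda)}\asymp\frac{u(\lambda)^2}{\lambda^4\log(e+u(\lambda)/v(\lambda))}.\tag{3.2}$$

### 3.2. Links between the spaces.

Call a subset of $\mathbb L_2$ *stable* if it is preserved by rearrangements and by decreasing the absolute values of coefficients. For $\delta>0$, the minimum in Definition 4 can be removed.

**Property 1.** *Let $u$ be $\delta$-regular with $\delta>0$, and let $f\in\mathbb L_2$. The following are equivalent, the bounds being for $\lambda\in(0,1]$.*

*(a) $f\in W^*_\gamma(u)$.*

*(b) $H_\lambda(f,J_u(\lambda))=O(u(\lambda))$.*

*(c) $\sum_{j>J_u(\lambda)}\sum_k\min\{\beta_{jk}^2,\lambda^2(j-J_u(\lambda))\}=O(u(\lambda))$.*

*In particular, $W^*_\gamma(u)$ is a stable vector space.*

We now compare this space with those of RT.

**Property 2.** *If $u$ is $\delta$-regular with $\delta>0$, then $W^L_\gamma(u)+W^G_\gamma(u)\subset W^*_\gamma(u)$. The inclusion is strict for every usual rate.*

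**Property 3.** *If $0<r<2-\gamma$, some $f\in W^*_\gamma(\lambda^r)$ belongs to no $W^L_\gamma(\lambda^s)$ with $s>\gamma r/(2-r)$, and to no $W^G_\gamma(\lambda^s)$ with $s>0$.*

**Property 4.** *For the rate (2.1) with $r=2-\gamma$ and $r'=1/2$, we have $W^G_\gamma(u)=\mathcal B_{2,\gamma,\infty}(u)$.*

## 4. Procedures of estimation.

### 4.1. Earlier procedures.

Let $V_j=\sum_k(y_{jk}^2-\epsilon^2)$ and $t_j=\epsilon^2\sqrt\kappa\,w_j$, where $\kappa$ is a large constant. The quadratic procedure is $\hat\theta^Q=\sum_{j<j_0(\epsilon)}V_j$. The thresholding procedures add to it the following terms, for every $j\ge j_0(\epsilon)$.

- The local procedures add $\sum_k[\phi_j(y_{jk})-\mathbb E\phi_j(\epsilon z_{jk})]$. The soft rule $\hat\theta^L$ uses $\phi_j(x)=(x^2-\kappa j\epsilon^2)_+$, and the hard rule $\hat\theta^{HL}$ uses $\phi_j(x)=x^21_{x^2>\kappa j\epsilon^2}$.
- The soft global rule $\hat\theta^G$ adds $(V_j-t_j)_+$, and the hard global rule $\hat\theta^{HG}$ adds $V_j1_{V_j>t_j}$.

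For continuous $\gamma$-regular $u$, Theorems 4 and 5 and Remark 4 of RT give
$$\begin{gathered}MS(\hat\theta^Q,u^2)=\mathcal B_{2,\gamma,\infty}(u),\\
MS(\hat\theta^L,u^2)=W^L_\gamma(u)\subset MS(\hat\theta^{HL},u^2),\\
MS(\hat\theta^G,u^2)=W^G_\gamma(u)\subset MS(\hat\theta^{HG},u^2).\end{gathered}\tag{4.1}$$

**Property 5.** *The procedures $\hat\theta^Q$, $\hat\theta^L$ and $\hat\theta^G$ are symmetric and conservative.*

We use two facts about the estimator $\hat\theta^{CL}$ of Cai and Low (2006, equations (18), (19), (31) and Theorem 2). Enumerate the coefficients level by level, and let $\epsilon$ be small. First, $\hat\theta^{CL}$ is the sum of a function of $y_1,\dots,y_N$, where $N\le\epsilon^{-4}$, and of
$$\sum_{i>N}(y_i^2-\tau_i)_+,\qquad \tau_i=4\big(\lceil\log_2(i/N)\rceil+1\big)\epsilon^2|\log\epsilon|.\tag{4.2}$$
Second, $\mathcal R_\epsilon(\hat\theta^{CL},h)=O(\epsilon)$ for every finite wavelet expansion $h$.

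### 4.2. The new procedure.

Draw independent standard Gaussian variables $z'_{jk}$, and put $y'=y+\epsilon z'$ and $y''=y-\epsilon z'$. These are independent observations of $f$ with noise level $\sigma=\sqrt2\,\epsilon$. The first selects coefficients, and the second estimates their energy without bias:
$$S_J=\big\{(j,k):\ |y'_{jk}|\ge3\sigma\sqrt{(j-J)_+}\big\},\qquad Q_J=\sum_{(j,k)\in S_J}\big((y''_{jk})^2-\sigma^2\big).$$
We set
$$\tilde\theta=\sup_{J\ge j_0(\epsilon)}\{Q_J-16\,\mathrm{pen}_\epsilon(J)\},\qquad \hat\theta^*=\mathbb E[\tilde\theta\mid y].$$
Section 8.3 shows that the $S_J$ are almost surely finite and that $\tilde\theta$ is square integrable. The last expectation is over $z'$ only. So $\hat\theta^*$ is a nonrandomized symmetric procedure, and its only parameter is $\gamma$.

## 5. Main results.

### 5.1. The largest maxiset.

**Theorem 1.** *The procedure $\hat\theta^*$ is symmetric and conservative. For every $0$-regular $u$ and every symmetric conservative procedure $\hat\theta$,*
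$$MS(\hat\theta,u^2)\ \subset\ MS(\hat\theta^*,u^2)\ =\ W^*_\gamma(u).$$

The proof also controls the radii. On bounded subsets of $\mathbb L_2$, a bound on the supremum defining the smaller space gives a bound on the supremum defining the larger one.

### 5.2. Maxiset comparisons.

**Theorem 2.** *For every usual rate,*
$$MS(\hat\theta^L,u^2)+MS(\hat\theta^G,u^2)\subsetneq MS(\hat\theta^*,u^2)\quad\text{and}\quad MS(\hat\theta^*,u^2)\not\subset MS(\hat\theta^{CL},u^2).$$
*If $0<r<2-\gamma$, there is a function at which $\hat\theta^*$ attains the rate $\epsilon^{2r}$, while $\hat\theta^L$ attains no rate $\epsilon^{2s}$ with $s>\gamma r/(2-r)$ and $\hat\theta^G$ attains no polynomial rate.*

The next theorem settles the two open questions of RT.

**Theorem 3.** *(i) For $\kappa$ large and every continuous $\gamma$-regular $u$, hard and soft thresholding have the same maxisets:*
$$MS(\hat\theta^{HL},u^2)=W^L_\gamma(u),\qquad MS(\hat\theta^{HG},u^2)=W^G_\gamma(u).$$
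*(ii) For the rate (2.1) with $r=2-\gamma$ and $r'=1/2$, and with no restriction on the radius,*
$$MS(\hat\theta^Q,u^2)=MS(\hat\theta^G,u^2)\subsetneq MS(\hat\theta^L,u^2).$$

### 5.3. Extension to other procedures.

Some restriction is needed in Theorem 1, since the constant estimator $\theta(f)$ is exact at $f$. The following result describes what can be gained by leaving the class.

**Theorem 4.** *Let $u$ be $0$-regular.*

*(i) If $\hat\theta$ is conservative and $f\in\mathbb L_2\setminus W^*_\gamma(u)$, then $\Pi f\notin MS(\hat\theta,u^2)$ almost surely.*

*(ii) If $u(\lambda)\to0$ as $\lambda\to0$, the maxiset of any conservative procedure is strictly contained in that of another conservative procedure.*

*(iii) Let $\hat\theta$ be any procedure such that $\mathcal R_\epsilon(\hat\theta,h)=O(v(\epsilon))$ as $\epsilon\to0$, for each finite expansion $h$. Then every stable subset of $MS(\hat\theta,u^2)$ is contained in $W^*_\gamma(u)$.*

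Without symmetry there is thus no largest maxiset, but any gain over $\hat\theta^*$ is confined to a null set of rearrangements. Part (iii) applies to $\hat\theta^{CL}$. With Theorem 2, it shows that every stable class on which $\hat\theta^{CL}$ attains a usual rate is a proper subset of $MS(\hat\theta^*,u^2)$.

### 5.4. Extension to a fixed noise level.

Theorem 1 follows from bounds that involve no target rate. Let $m_\epsilon=\lceil9\sqrt{\log(e/\epsilon)}\,\rceil$. Below, $m$ ranges over the integers.

**Theorem 5.** *Let $\|f\|_2\le K$.*

*(i) For $0<\epsilon\le1$, with $C$ depending only on $K$,*
$$\mathcal R_\epsilon(\hat\theta^*,f)\le C\max_{1\le m\le m_\epsilon}m^{-2}\Psi_{m\epsilon}(f).$$

*(ii) If $\hat\theta$ is conservative and $0<\lambda\le1/2$, then, with $C$ depending only on $K$ and $\hat\theta$,*
$$\mathbf P\Big(\mathcal R_{2\lambda}(\hat\theta,\Pi f)<\frac{\Psi_\lambda(f)}{240}\Big)\le C\sqrt{\frac{v(\lambda)}{\Psi_\lambda(f)}}.$$

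*(iii) If $\hat\theta$ is also symmetric and $2m_\epsilon\epsilon\le1$, then, with $C$ depending only on $K$ and $\hat\theta$,*
$$\mathcal R_\epsilon(\hat\theta^*,f)\le C\Big[v(\epsilon)+\max_{1\le m\le m_\epsilon}m^{-2}\,\mathcal R_{2m\epsilon}(\hat\theta,f)\Big].$$

**Remark 1.** The competitor in (iii) may be designed with knowledge of $f$. Part (iii) also covers irregular rates. If $u\ge v$ is merely nondecreasing, then $\mathcal R_\epsilon(\hat\theta^*,f)=O(u(2m_\epsilon\epsilon))$ as $\epsilon\to0$, for every $f\in MS(\hat\theta,u^2)$.

## 6. Connections with minimax results.

Take $\gamma=1$, $1\le p\le2$ and $s=\alpha+1/2-1/p>0$. On a ball of $\mathcal B^\alpha_{p,\infty}$ we have $\sum_k|\beta_{jk}|^p\le C2^{-jps}$, so
$$H_\lambda(f,J)\le C\sum_{j>J}2^{-jps}\big(\lambda\sqrt{j-J}\big)^{2-p}\le C\lambda^{2-p}2^{-Jps}.$$
Choose $J=j_0(\lambda)$ if $\alpha p\ge1/2$, and $2^J\asymp(\lambda^{2p}\log(e/\lambda))^{-1/(1+2ps)}$ otherwise. Theorem 1 then gives the following.

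**Result 1.** *Uniformly on balls of $\mathcal B^\alpha_{p,\infty}$, the quadratic risk of $\hat\theta^*$ is $O(\epsilon^2)$ if $\alpha p\ge1/2$. If $\alpha p<1/2$, it is*
$$O\big(\epsilon^{4-2p/(1+2ps)}\log^{2ps/(1+2ps)}(e/\epsilon)\big).$$

For $\alpha p\ne1/2$, these are the optimal adaptive rates of Cai and Low (2006). At $\alpha p=1/2$ their bound has an additional logarithm. Their estimator is efficient for $\alpha p>1/2$, which we do not claim for $\hat\theta^*$.

In the other direction, Theorem 5 is sharper than any minimax bound over stable classes. Let $\epsilon$ be a small power of $1/2$ with even exponent. Let $f$ have $\epsilon^{-3/2}$ coefficients equal to $\epsilon^{3/4}$ at the level $2^j=\epsilon^{-4}$, and no others. Then $\|f\|_2=1$ and $H_{m\epsilon}(f,\cdot)=0$ for $m\le m_\epsilon$, so $\mathcal R_\epsilon(\hat\theta^*,f)\le C\epsilon$.

Now reduce these coefficients to $\epsilon$ and rearrange them at random. The energy becomes $\epsilon^{1/2}$. By Lemma 2(b) below, the $\chi^2$ divergence of the mixture from pure noise is $O(\epsilon)$. Hence every estimator has worst-case root mean square error at least of order $\epsilon^{1/2}$ on every stable class containing $f$.

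## 7. Proofs for the function spaces.

The constants $c,C>0$ may change between occurrences and do not depend on $\lambda$, $\epsilon$ or $j$. The $\Lambda_\lambda$ are bounded by $\theta$, so a bound $\Lambda_\lambda\le Cu(\lambda)$ on $(0,1]$ extends to all $\lambda>0$.

We use the dyadic slicing of RT (Proposition 2) in the form
$$\min(x^2,t^2)\le\sum_{m\ge1}4^{1-m}x^21_{|x|\le2^mt}.\tag{7.1}$$
To check it, keep the first nonzero term. In particular,
$$\sum_{j\ge j_0(\lambda)}\sum_k\min(\beta_{jk}^2,\lambda^2j)\le\sum_{m\ge1}4^{1-m}\Lambda^L_{2^m\lambda}.\tag{7.2}$$

### 7.1. Proof of Property 1.

Clearly (c) implies (b), and (b) implies (a). Assume that $\Psi_\lambda(f)\le Ru(\lambda)$ on $(0,1]$. We claim that
$$H_{A\lambda}(f,J_u(\lambda))\le CA^{2-\delta}u(\lambda),\qquad\lambda\le1\le A.\tag{7.3}$$
By monotonicity in $A$, we may assume $A^\delta>RM$. If $A\lambda>1$, the left side is at most $\theta\le Cu(A\lambda)$, and (7.3) follows.

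Otherwise, let $J$ attain the minimum in $\Psi_{A\lambda}(f)$. Either $J<j_0(\lambda)$, or (3.1) gives $\mathrm{pen}_\lambda(J)\le RMA^{-\delta}u(\lambda)<u(\lambda)$. In both cases $J<J_u(\lambda)$. The left side of (7.3) is then at most $H_{A\lambda}(f,J)\le Ru(A\lambda)$, which proves the claim.

By (7.1) and (7.3), the sum in (c) is at most $C\sum_m2^{-m\delta}u(\lambda)$. Finally, (c) defines a stable vector space, because $\min((a+b)^2,t)\le2\min(a^2,t)+2\min(b^2,t)$. ∎

### 7.2. Proof of Property 4.

**Lemma 1.** *Let $u$ be $\delta$-regular with $\delta>0$, let $f\in W^G_\gamma(u)$ and let $c>0$. For $\lambda\le1$, the sum of the $B_j$ over the levels $j\ge j_0(\lambda)$ with $\lambda^2w_j\ge cu(\lambda)$ is $O(u(\lambda))$.*

*Proof.* For such a level, write $B_j=A^2\lambda^2w_j$ with $A\ge0$. If $A\ge1$, this level is counted in $\Lambda^G_{A\lambda}$, so
$$cA^2u(\lambda)\le B_j\le CA^{2-\delta}u(\lambda).$$
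Thus $A\le A_0$, for a constant $A_0\ge1$. All these levels are therefore counted in $\Lambda^G_{A_0\lambda}$, which is $O(u(\lambda))$. ∎

For the rate of Property 4 and $\lambda<1$, every $j\ge j_0(\lambda)$ satisfies $\lambda^2w_j\ge v(\lambda)\sqrt{j_0(\lambda)}\ge cu(\lambda)$. Lemma 1 gives $W^G_\gamma(u)\subset\mathcal B_{2,\gamma,\infty}(u)$. The converse follows from $\Lambda^G_\lambda\le\Lambda^Q_\lambda$. ∎

### 7.3. Proof of Property 2.

Since $H_\lambda(f,j_0(\lambda))\le\Lambda^L_\lambda$, we have $W^L_\gamma(u)\subset W^*_\gamma(u)$. Next,
$$\lambda^2w_j\ge\mathrm{pen}_\lambda(J_u(\lambda))\ge u(\lambda),\qquad j>J_u(\lambda).\tag{7.4}$$
So Lemma 1 gives $W^G_\gamma(u)\subset W^*_\gamma(u)$. The inclusion of the sum follows from Property 1.

By (7.2), (7.4) and Lemma 1, every element of $W^L_\gamma(u)$ or $W^G_\gamma(u)$ satisfies
$$\sum_k\min(\beta_{jk}^2,\lambda^2j)=O(u(\lambda))\qquad\text{for }j=J_u(\lambda)+1.\tag{7.5}$$
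The same is then true for every element of their sum.

Let $u$ be a usual rate. For small $\lambda$, set
$$A=|\log\lambda|^{1/3},\qquad j=J_u(\lambda)+1,\qquad b=\lambda\sqrt j,\qquad s=\lfloor u(A\lambda)/b^2\rfloor.\tag{7.6}$$
As $\lambda\to0$, we have $s\to\infty$ and $sb^2\sim A^ru(\lambda)$. Also $s\le2^j$, by (7.4). Let $f_\lambda$ have $s$ coefficients equal to $b$ at level $j$, and no others.

For $t\le A\lambda$, formula (3.2) gives $j-J_u(t)\le C(1+\log A)$. Since $j\ge A^3$, for small $\lambda$ we get
$$t^2(j-J_u(t))\le CA^2(1+\log A)\lambda^2<b^2.$$
Consequently, for all $t\le1$,
$$H_t(f_\lambda,J_u(t))\le u(A\lambda)\,1_{t\ge A\lambda}.\tag{7.7}$$

Choose $\lambda_m\downarrow0$ so fast that the levels increase strictly, the numbers $A_m\lambda_m$ decrease, and $u(A_m\lambda_m)$ is at least halved at each step. Then $f=\sum_mf_{\lambda_m}$ belongs to $\mathbb L_2$. A usual rate satisfies $u(t')\le Cu(t)$ for $t'\le t$, so (7.7) yields $H_t(f,J_u(t))\le Cu(t)$. Thus $f\in W^*_\gamma(u)$.

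At $\lambda=\lambda_m$, the left side of (7.5) is asymptotic to $A_m^ru(\lambda_m)$. So $f\notin W^L_\gamma(u)+W^G_\gamma(u)$. ∎

### 7.4. Proof of Property 3.

Let $a=r/(4-2r)$. For $j\ge1$, take $\beta_{j0}=j^{-2}$ and $\beta_{jk}^2=2^{-j}(j2^j)^{-a}$ for $k\ge1$. The other coefficients are zero.

The sparse part ($k=0$) satisfies $\Lambda^L_\lambda\le\lambda\sum_jj^{-3/2}$. By (7.4), the energy of the dense part ($k\ge1$) above level $J_u(\lambda)$ is $O(\lambda^r)$, where $u(\lambda)=\lambda^r$. Hence $f\in W^*_\gamma(\lambda^r)$.

For $\lambda<1$, the dense coefficients of level $j_0(\lambda)$ are at most $\lambda$. Therefore
$$\Lambda^L_\lambda\ge c\lambda^{\gamma r/(2-r)}\log^{-a}(e/\lambda).$$
Finally, $B_j\le2\le\lambda^2w_j$ for $j\ge4\log_2(1/\lambda)+2$. So $\Lambda^G_\lambda\ge c\log^{-3}(e/\lambda)$. ∎

## 8. Proofs for the procedures.

### 8.1. Preliminary results.

The first proposition is an oracle inequality.

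**Proposition 1.** *Let $\|f\|_2\le K$ and $\epsilon\le1$. With $C$ depending only on $K$, we have $\mathbb E_f(\hat\theta^*-\theta)_+^2\le Cv(\epsilon)^2$ and, for every $J\ge j_0(\epsilon)$,*
$$\mathcal R_\epsilon(\hat\theta^*,f)\le C\Big[\mathrm{pen}_\epsilon(J)+\sum_{m=9}^{m_\epsilon}e^{-(m-1)^2/16}H_{m\epsilon}(f,J)\Big].$$

The second finds, inside an arbitrary function, a part with energy at least of order $\Psi_\lambda(f)$ whose removal is hard to detect.

**Proposition 2.** *For each $K$ there is $C_0$ with the following property. Let $\|f\|_2\le K$ and $\lambda\le1/2$, let the noise level be $2\lambda$, and assume $\Psi:=\Psi_\lambda(f)\ge C_0v(\lambda)$. Then there is a finite expansion $d$, supported on levels $j>j_0(\lambda)$, such that $|d_{jk}|\le|\beta_{jk}|$, $\theta(d)\ge\Psi/60$ and, for every event $E$,*
$$[\mathbf E\,\mathbb P_{\Pi f}(E)]^2\le\frac{\Psi}{v(\lambda)}\,\mathbf E\,\mathbb P_{\Pi g}(E),\tag{8.1}$$
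$$[\mathbf E\,\mathbb P_{h+\Pi d}(E)]^2\le\frac{\Psi}{v(\lambda)}\,\mathbb P_h(E).\tag{8.2}$$
*Here $g$ has coefficients $\mathrm{sign}(\beta_{jk})(\beta_{jk}^2-d_{jk}^2)^{1/2}$, and $h$ is any function supported on levels $j\le j_0(\lambda)$.*

We record two further facts. First, $f\mapsto\mathbb P_f$ is continuous in total variation. By truncating the loss, it follows that $f\mapsto\mathcal R_\epsilon(\hat\theta,f)$ is lower semicontinuous. So the sets
$$F_R=\{f:\ \mathcal R_\epsilon(\hat\theta,f)\le Ru(\epsilon)\text{ for all }\epsilon\le1\},\qquad R\in\mathbb N,$$
whose union is $MS(\hat\theta,u^2)$, are closed.

Second, for $t\ge0$,
$$\mathbb E(y_{jk}^2-t)_+-\mathbb E(\epsilon^2z_{jk}^2-t)_+\le\beta_{jk}^2.\tag{8.3}$$
Indeed, $x-(x-t)_+$ is nondecreasing in $x$, and $y_{jk}^2$ is stochastically larger than $\epsilon^2z_{jk}^2$.

### 8.2. Proofs of Theorems 5, 1, 4 and 2.

**Proof of Theorem 5.** (i) Let $D$ be the maximum in the statement. Let $J_m$ attain the minimum in $\Psi_{m\epsilon}(f)$, and put $J=\max_{m\le m_\epsilon}J_m$. Then $J\ge J_1\ge j_0(\epsilon)$.

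Applying (3.1) with an $m$ such that $J_m=J$ gives $\mathrm{pen}_\epsilon(J)\le D$. For every $m\le m_\epsilon$, we also have $H_{m\epsilon}(f,J)\le H_{m\epsilon}(f,J_m)\le m^2D$. Proposition 1 gives the result.

(ii) By enlarging $C$, we may assume that $\Psi\ge C_0v(\lambda)$. Take $d$ and $g$ from Proposition 2, and set
$$\Delta=\theta(d)=\theta(f)-\theta(g),\qquad E=\{\hat\theta>\theta(g)+\Delta/2\}.$$
Since $\hat\theta$ is conservative and $\|\pi g\|_2\le K$, Markov's inequality gives $\mathbb P_{\pi g}(E)\le Cv(\lambda)^2/\Psi^2$ for every $\pi$. By (8.1),
$$\mathbf E\,\mathbb P_{\Pi f}(E)\le C\sqrt{v(\lambda)/\Psi}.$$
If $\mathcal R_{2\lambda}(\hat\theta,\pi f)<\Psi/240\le\Delta/4$, then $\mathbb P_{\pi f}(E)\ge3/4$. Markov's inequality with respect to $\Pi$ proves (ii).

(iii) The risk of a symmetric procedure is the same at all rearrangements of $f$. So the probability in (ii) is $0$ or $1$, and in both cases
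$$\Psi_\lambda(f)\le240\,\mathcal R_{2\lambda}(\hat\theta,f)+Cv(\lambda).\tag{8.4}$$
Insert this into (i) and use $m^{-2}v(m\epsilon)\le v(\epsilon)$. ∎

**Proof of Theorem 1.** Proposition 1 shows that $\hat\theta^*$ is conservative. The ratio $\Psi_\lambda(f)/u(\lambda)$ is bounded on every interval $[\lambda_0,1]$, because $\Psi_\lambda(f)\le\sqrt2v(\lambda)+\theta$. Since $u(2\lambda)\le4Mu(\lambda)$, inequality (8.4) gives $MS(\hat\theta,u^2)\subset W^*_\gamma(u)$ for every symmetric conservative $\hat\theta$, including $\hat\theta^*$.

Conversely, suppose that $\Psi_\lambda(f)\le Ru(\lambda)$ on $(0,1]$. If $m\epsilon\le1$, then $m^{-2}\Psi_{m\epsilon}(f)\le RMu(\epsilon)$. If $m\epsilon>1$, the choice $J=0$ gives $m^{-2}\Psi_{m\epsilon}(f)\le\epsilon^2(1+\theta)\le Cu(\epsilon)$. Theorem 5(i) shows that $f\in MS(\hat\theta^*,u^2)$. ∎

**Proof of Theorem 4.** (i) There are $\lambda_m\to0$ with $\Psi_{\lambda_m}(f)/u(\lambda_m)\to\infty$. For fixed $R$ and large $m$, we have $Ru(2\lambda_m)<\Psi_{\lambda_m}(f)/240$. Theorem 5(ii) gives
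$$\mathbf P(\Pi f\in F_R)\le C\sqrt{v(\lambda_m)/\Psi_{\lambda_m}(f)}\longrightarrow0.$$
It remains to take the union over $R$.

(ii) Choose $\lambda_m\le1$ with $u(\lambda_m)\le8^{-m}$. Let $f$ have one coefficient $2^{-m}$ at each of the levels $j_1<j_2<\cdots$. Take $j_m$ so large that $\lambda_m^2(j_m-J)\ge4^{-m}$ for each of the finitely many $J$ with $\mathrm{pen}_{\lambda_m}(J)<4^{-m}$. Then $\Psi_{\lambda_m}(f)\ge4^{-m}$, so $f\notin W^*_\gamma(u)$.

Given a conservative $\hat\theta$, part (i) provides $\pi$ with $\pi f\notin MS(\hat\theta,u^2)$. Let $T$ be the sum of $y_{jk}^2-\epsilon^2$ over the first $\lceil\log_2(1/\epsilon)\rceil$ positions in the support of $\pi f$. Then $T$ is conservative and $\mathcal R_\epsilon(T,\pi f)=O(\epsilon)$. The procedure $\max(\hat\theta,T)$ is conservative, and it underestimates by no more than either $\hat\theta$ or $T$. Its maxiset therefore contains both $MS(\hat\theta,u^2)$ and $\pi f$.

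(iii) Let $f$ belong to a stable subset of the maxiset, and let $\mathcal K$ be the smallest stable set containing $f$. This is a product over the levels of compact sets, with uniformly small tails. So $\mathcal K$ is compact in $\mathbb L_2$.

By Baire's theorem, some $F_R$ contains a nonempty relatively open subset of $\mathcal K$. Hence there are $N$ and $h\in\mathcal K$, supported on levels $j\le N$, such that $F_R$ contains every element of $\mathcal K$ agreeing with $h$ on these levels.

Take $\lambda$ small, with $j_0(\lambda)\ge N$, and suppose that $\Psi=\Psi_\lambda(f)\ge C_0v(\lambda)$. With $d$ from Proposition 2, all the functions $h+\pi d$ lie in $F_R$. Let $E=\{\hat\theta>\theta(h)+\theta(d)/2\}$. The assumption at $h$ gives $\mathbb P_h(E)\le Cv(\lambda)^2/\Psi^2$.

If $\Psi>240Ru(2\lambda)$, then $\mathbb P_{h+\pi d}(E)\ge3/4$ for all $\pi$, and (8.2) forces $\Psi\le Cv(\lambda)$. In every case $\Psi\le Cu(\lambda)$, so $f\in W^*_\gamma(u)$. ∎

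**Proof of Theorem 2.** The statements on $\hat\theta^L$ and $\hat\theta^G$ follow from Theorem 1, (4.1) and Properties 2 and 3.

For $\hat\theta^{CL}$, repeat the construction (7.6) with $j=\lceil8\log_2(1/\lambda)\rceil$ and $b=A\lambda\sqrt j$. We still have $s\le 2^j$ and $sb^2\sim A^ru(\lambda)$, and (7.7) is now immediate. So $f=\sum_mf_{\lambda_m}$ belongs to $W^*_\gamma(u)$.

At noise level $\lambda_m$, compare $f$ with $h_m=\sum_{l<m}f_{\lambda_l}$. They differ only at coordinates treated by (4.2). By (8.3), each such coordinate increases the mean of $\hat\theta^{CL}$ by at most its own energy. On the support of $f_{\lambda_m}$ we have $\tau_i\ge2j_m\lambda_m^2|\log\lambda_m|\ge2b_m^2$, so there $(y_i^2-\tau_i)_+\le2\lambda_m^2z_i^2$. Therefore
$$\theta(f)-\mathbb E_f\hat\theta^{CL}\ge s_m(b_m^2-2\lambda_m^2)-\mathcal R_{\lambda_m}(\hat\theta^{CL},h_m).$$
For fixed $h_m$ and $\lambda_m\to0$, the first term is asymptotic to $A_m^ru(\lambda_m)$ and the second is $O(\lambda_m)$. Choosing the $\lambda_m$ successively, we make the difference larger than $m\,u(\lambda_m)$. Thus $f\notin MS(\hat\theta^{CL},u^2)$. ∎

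### 8.3. Proof of Proposition 1.

By Jensen's inequality, it suffices to treat $\tilde\theta$. We write $\|\cdot\|$ for the norm of $\mathbb L_2(\mathbb P)$, and use the Gaussian bound $\mathbb P(|z|\ge x)\le e^{-x^2/2}$.

Write $y''=\beta+\sigma\xi$, and call an index *small* if $|\beta_{jk}|\le\sigma$. A small index at level $J+i$, $i\ge1$, belongs to $S_J$ with probability at most $\mathbb P(|z|\ge2\sqrt i)\le e^{-2i}$. So the expected number of small indices in $S_J$ is at most
$$2^{J+1}+2^J\sum_{i\ge1}(2e^{-2})^i\le3\cdot2^J.\tag{8.5}$$
There are finitely many other indices, so $S_J$ is almost surely finite. We have $Q_J-\theta=M_J+X_J-Z_J$, where
$$M_J=\sum_{S_J}\big[2\sigma\beta_{jk}\xi_{jk}+\sigma^2(\xi_{jk}^2-1)1_{|\beta_{jk}|>\sigma}\big],$$
$$X_J=\sigma^2\sum_{S_J}(\xi_{jk}^2-1)1_{|\beta_{jk}|\le\sigma},\qquad Z_J=\sum_{(j,k)\notin S_J}\beta_{jk}^2.$$

*Study of overestimation.* The sets $S_J$ increase with $J$. Given $y'$, the sequence $(M_J)$ is thus a centered martingale with variance at most $6\sigma^2\theta$. Doob's inequality gives
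$$\mathbb E\sup_JM_J^2\le24\sigma^2\theta.\tag{8.6}$$

For $0\le t\le1/4$, we have $\mathbb Ee^{t(\xi_{jk}^2-1)}\le e^{2t^2}\le1+3t^2$. Independence and (8.5) then give $\mathbb Ee^{tX_J/\sigma^2}\le\exp(9t^22^J)$. Let $n=J-j_0(\epsilon)+1\le2^J$, and take $t=\frac14\sqrt{n2^{-J}}$. Since $x_+^2\le e^x$,
$$\mathbb E\big(X_J-16\,\mathrm{pen}_\epsilon(J)\big)_+^2\le\frac{\sigma^4}{t^2}\,e^{9n/16-2n}\le64\,\epsilon^42^Je^{-n}\le64\,v(\epsilon)^2(2/e)^n.$$
This is summable in $J$. Together with (8.6), $Z_J\ge0$ and $\epsilon\le v(\epsilon)$, it proves that $\mathbb E(\tilde\theta-\theta)_+^2\le Cv(\epsilon)^2$.

*Study of underestimation.* For each $J\ge j_0(\epsilon)$,
$$(\theta-\tilde\theta)_+\le16\,\mathrm{pen}_\epsilon(J)+|M_J|+|X_J|+Z_J.$$
By (8.5) and (8.6), $\|X_J\|\le5\,\mathrm{pen}_\epsilon(J)$ and $\|M_J\|\le C\epsilon$.

Only levels $j>J$ contribute to $Z_J$. The indices with $|\beta_{jk}|\le9\epsilon\sqrt{j-J}$ contribute at most $H_{9\epsilon}(f,J)$. Since $3\sigma<9\epsilon/2$, any other index can be missed only if $|y'_{jk}-\beta_{jk}|\ge|\beta_{jk}|/2$. This has probability at most $e^{-\beta_{jk}^2/(16\epsilon^2)}$.

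The contribution of these other indices is a sum of independent variables. Its variance is at most
$$\sum_{j,k}\beta_{jk}^4e^{-\beta_{jk}^2/(16\epsilon^2)}\le16\epsilon^2\theta.$$
To bound its mean, group the indices by the integer $m\ge10$ such that $m-1<|\beta_{jk}|/(\epsilon\sqrt{j-J})\le m$. The groups with $m>m_\epsilon$ contribute at most $\theta e^{-m_\epsilon^2/16}\le\epsilon\theta$ in total. Hence
$$\|Z_J\|\le H_{9\epsilon}(f,J)+\sum_{m=10}^{m_\epsilon}e^{-(m-1)^2/16}H_{m\epsilon}(f,J)+C\epsilon.$$
The proposition follows, since $\epsilon\le v(\epsilon)\le\mathrm{pen}_\epsilon(J)$. ∎

### 8.4. Proof of Proposition 2.

For probability measures $Q\ll P$, put $I(Q,P)=\int(dQ/dP)^2\,dP$. This quantity is multiplicative over products, and $Q(E)^2\le I(Q,P)P(E)$ by the Cauchy–Schwarz inequality.

**Lemma 2.** *(a) Let $\nu_t=\frac12N(\sqrt t,1)+\frac12N(-\sqrt t,1)$. For $s,t\in[0,1]$, we have $I(\nu_s,\nu_t)\le1+2(s-t)^2$.*

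*(b) Let $x\in\mathbb R^N$, and let $Q$ be the uniform mixture of the laws $N(\pi x,\mathrm{Id})$ over all signed permutations $\pi$. Then*
$$\log I\big(Q,N(0,\mathrm{Id})\big)\le\frac e{2N}\,\|x\|_2^4\,e^{\|x\|_\infty^2}.$$

*Proof.* (a) The density of $\nu_t$ with respect to $\nu_0$ is $\ell_t(y)=e^{-t/2}\cosh(\sqrt t\,y)\ge e^{-1/2}$, and $\int\ell_s\ell_t\,d\nu_0=\cosh\sqrt{st}$. Hence
$$I(\nu_s,\nu_t)-1\le\sqrt e\sum_{m\ge1}\frac{(s^m-t^m)^2}{(2m)!}\le\sqrt e\,(s-t)^2\sum_{m\ge1}\frac{m^2}{(2m)!}\le2(s-t)^2.$$

(b) Let $a_{kl}=\cosh(x_kx_l)-1$, so that $0\le a_{kl}\le\frac12x_k^2x_l^2e^{\|x\|_\infty^2}$. Averaging over the signs gives $I=\mathbb E\prod_k(1+a_{k\tau(k)})$, where $\tau$ is a uniform permutation.

We have $N!/(N-m)!\ge(N!)^{m/N}\ge(N/e)^m$. So, for a set $S$ of $m$ indices,
$$\mathbb E\prod_{k\in S}a_{k\tau(k)}\le(e/N)^m\prod_{k\in S}\sum_la_{kl}.$$
Summing over $S$ yields $I\le\prod_k(1+\frac eN\sum_la_{kl})\le\exp(\frac eN\sum_{k,l}a_{kl})$. ∎

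We now prove the proposition. Write $\epsilon=2\lambda$, $v=v(\lambda)$ and $b_{jk}=\beta_{jk}/\epsilon$. The *mass* of a set of indices is the sum of its $b_{jk}^2$.

Take $C_0\ge2\sqrt2$. Let $J\ge j_0(\lambda)$ be the largest integer with $\mathrm{pen}_\lambda(J)\le\Psi/2$, and let $n=J-j_0(\lambda)+1$. By (3.1) and the definition of $\Psi$,
$$\Psi/4<\mathrm{pen}_\lambda(J)\le H_\lambda(f,J),\qquad 2^{n/2}\le\Psi/v\le4\sqrt{n2^n}.\tag{8.7}$$
We may therefore choose $C_0$ so that $2^n\ge\max(4K^2,2^{11})$. Set
$$U=\sqrt{n2^J}/30.$$
Then $U\ge1$ and $\Psi/30\le\epsilon^2U\le H_\lambda(f,J)$.

Call $(j,k)$ *eligible* if $j>J$ and $b_{jk}^2\le(j-J)/4$. The eligible indices have total mass $H_\lambda(f,J)/\epsilon^2\ge U$.

Order each level $j>J$ by increasing $|\beta_{jk}|$. Since $2^j\ge2^n\lambda^{-2}$, the coefficients in the first three quarters satisfy $\beta_{jk}^2\le4K^22^{-j}\le\lambda^2$. They therefore have $b_{jk}^2\le1/4$ and are eligible.

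*The dense case: the first half of some level $j>J$ has mass greater than $U$.* Let $D$ be the third quarter of that level. On $D$ we have $2^{1-j}U\le b_{jk}^2\le1/4$. Set $d_{jk}^2=\epsilon^22^{1-j}U$ on $D$, and $d=0$ elsewhere. Then $\theta(d)=\epsilon^2U/2\ge\Psi/60$.

Condition on all of $\Pi$ except the signs given to the indices in $D$. In either (8.1) or (8.2), the two conditional laws are products that differ in $2^{j-2}$ factors. After scaling by $\epsilon$, these factors are pairs $\nu_s,\nu_t$ with $s-t=2^{1-j}U$. By Lemma 2(a),
$$\log I\le2^{j-2}\cdot2\,(2^{1-j}U)^2\le2^{-J}U^2=n/900.$$

*The sparse case: the first half of every level $j>J$ has mass at most $U$.* We build a set $D$ by visiting the levels $J+1,J+2,\dots$ in order. At each level, add the whole first half in one step, then add the remaining eligible indices one at a time. Stop as soon as the mass of $D$ reaches $U/2$. This happens after finitely many steps. Let $d=\beta$ on $D$ and $d=0$ elsewhere. Again $\theta(d)\ge\Psi/60$.

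At a visited level $J+i$, the set $D$ has at least $2^{J+i-1}$ indices, all with $b_{jk}^2\le i/4$. Its mass at this level is at most $U/2+\max(U,i/4)\le2Ui$.

Condition on the positions and signs that $\Pi$ gives to the indices outside $D$. The indices in $D$ are then placed uniformly, with uniform signs, in the remaining positions, independently across levels. In either (8.1) or (8.2), the law on the right is pure noise at these positions, and the two laws agree elsewhere. Since $\sum_{i\ge1}i^2(e^{1/4}/2)^i<24$, Lemma 2(b) gives
$$\log I\le\sum_{i\ge1}\frac{e}{2^{J+i}}(2Ui)^2e^{i/4}\le\frac{96e}{900}\,n<\frac{\log2}2\,n.$$

In both cases, (8.7) shows that the conditional laws satisfy $I\le2^{n/2}\le\Psi/v$. Apply $Q(E)^2\le I(Q,P)P(E)$ conditionally and average. Jensen's inequality gives (8.1) and (8.2). ∎

### 8.5. Proofs of Property 5 and Theorem 3.

For $j\ge1$, write
$$V_j-B_j=2\epsilon\sqrt{B_j}\,\zeta_j+\eta_j,\qquad\eta_j=\epsilon^2\sum_k(z_{jk}^2-1),$$
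with $\zeta_j$ standard Gaussian. For $\kappa\ge1$, Bernstein's inequality gives $\mathbb P(|\eta_j|\ge t_j/4)\le2e^{-c\sqrt\kappa j}$, with $c$ absolute. When $B_j\le t_j/2$, the same bound holds for the Gaussian term. Hölder's inequality then shows that, for $\kappa$ large,
$$\|(\eta_j-t_j/2)_+\|\le C\epsilon^22^{-j},\tag{8.8}$$
$$\mathbb E\big[|V_j-B_j|\,1_{|V_j-B_j|\ge t_j/2}\big]\le C\epsilon^22^{-j}\qquad\text{if }B_j\le t_j/2.\tag{8.9}$$
We may take $\epsilon<1$, so that $j_0(\epsilon)\ge1$.

**Proof of Property 5.** Symmetry is clear. The procedure $\hat\theta^Q$ has mean at most $\theta$ and variance at most $4\epsilon^2\theta+4v(\epsilon)^2$.

By (8.3), the mean of $\hat\theta^L$ is also at most $\theta$. Lemma 1 of Cai and Low (2006) states that, for $\tau\ge1$,
$$\mathrm{var}\,(y_{jk}^2-\tau\epsilon^2)_+\le6\epsilon^2\beta_{jk}^2+(4\sqrt\tau+18)\epsilon^4e^{-\tau/2}.$$
Summing with $\tau=\kappa j$ bounds the variance of $\hat\theta^L$ by $C(1+\theta)v(\epsilon)^2$.

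Finally, $t_j\ge\epsilon$ for $j\ge j_0(\epsilon)$, so $2\epsilon\sqrt{B_j}\zeta_j\le t_j/2+2\epsilon B_j\zeta_j^2$. Hence
$$(V_j-t_j)_+\le B_j+2\epsilon B_j\zeta_j^2+(\eta_j-t_j/2)_+.$$
Summing over $j$ and using (8.8) shows that $\hat\theta^G$ is conservative. ∎

**Proof of Theorem 3.** The equality in (ii) follows from Property 4 and (4.1). The inclusion in (ii) is strict because the sparse part of the function in Section 7.4 lies in $W^L_\gamma(u)\setminus\mathcal B_{2,\gamma,\infty}(u)$. For (i), by (4.1), it remains to bound the two maxisets from above.

*Local thresholding.* Let $f\in MS(\hat\theta^{HL},u^2)$ and $\kappa\ge25$. Each thresholded term has mean at most $\beta_{jk}^2+\epsilon^2$. If $|\beta_{jk}|\le\epsilon\sqrt j$, its mean is at most $4\epsilon^2\mathbb E[z^21_{|z|>4\sqrt j}]\le C\epsilon^2e^{-4j}$. Let $N_\epsilon$ count the indices with $j\ge j_0(\epsilon)$ and $|\beta_{jk}|>\epsilon\sqrt j$. Then
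$$\Lambda^L_\epsilon-C\epsilon^2-\epsilon^2N_\epsilon\le\theta-\mathbb E\hat\theta^{HL}\le Cu(\epsilon).$$

Put $G(\epsilon)=\sup_{\lambda\ge\epsilon}\Lambda^L_\lambda/u(\lambda)$, which is finite and nonincreasing in $\epsilon$. By (7.2) and the regularity of $u$, we have $\epsilon^2j_0(\epsilon)N_\epsilon\le CG(\epsilon)u(\epsilon)$. Thus
$$\Lambda^L_\epsilon/u(\epsilon)\le C+CG(\epsilon)/j_0(\epsilon).$$
Fix $\epsilon_0$ with $j_0(\epsilon_0)\ge2C$. Taking the supremum over $[\epsilon,\epsilon_0]$ gives $G(\epsilon)\le\max\{G(\epsilon_0),\,C+G(\epsilon)/2\}$. So $G$ is bounded, and $f\in W^L_\gamma(u)$.

*Global thresholding.* If $B_j\le t_j/2$, then $V_j\le2(V_j-B_j)$ on $\{V_j>t_j\}$. By (8.9), $\mathbb E[V_j1_{V_j>t_j}]\le C\epsilon^22^{-j}$.

If $B_j>t_j/2$, we use $\mathbb E[V_j1_{V_j>t_j}]\le B_j+\mathbb E(-V_j)_+$. The law of $V_j$ increases stochastically with $B_j$. So the last term is at most its value at $B_j=t_j/2$, which (8.9) bounds by $C\epsilon^22^{-j}$.

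For $\kappa\ge4$, summing over $j$ gives $\theta-\mathbb E\hat\theta^{HG}\ge\Lambda^G_\epsilon-C\epsilon^2$. Therefore $MS(\hat\theta^{HG},u^2)\subset W^G_\gamma(u)$. ∎

## References

Autin, F., Clausel, M., Freyermuth, J.-M. and Marteau, C. (2018). Maxiset point of view for signal detection in inverse problems. arXiv:1803.05875.

Autin, F., Freyermuth, J.-M. and von Sachs, R. (2011). Ideal denoising within a family of tree-structured wavelet estimators. *Electron. J. Stat.* **5**, 829–855.

Autin, F., Picard, D. and Rivoirard, V. (2004). Maxiset comparisons of procedures, application to choosing priors in a Bayesian nonparametric setting. Technical report.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

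Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Cai, T.T. and Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

Cai, T.T. and Low, M.G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34**, 2298–2325.

Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.

Donoho, D.L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290–323.

Efromovich, S. and Low, M.G. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24**, 1106–1125.

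Ermakov, M. (2017). On maxispaces of nonparametric tests. arXiv:1708.04985.

Hannan, J.F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* **26**, 37–51.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test* **9**, 283–344.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, Lecture Notes in Math. **1738**. Springer, Berlin.

Rivoirard, V. and Tribouley, K. (2008). The maxiset point of view for estimating integrated quadratic functionals. *Statist. Sinica* **18**, 255–279.
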